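\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\bias}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gk}{\hat{\mathbf{G}}_{k}}
\newcommand{\fh}{\hat{\mathbf{f}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{\Gamma}}

\begin{document}
\title{A Short Proof of the Bias Expansion for $k$-Nearest Neighbor
Estimators of Distributional Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted ensembles of $k$-nearest neighbor ($k$-nn) plug-in estimators can
estimate entropies and divergences at the parametric rate with no boundary
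correction. This rests on a theorem of Moon, Sricharan, and Hero, which gives
two expansions of the plug-in bias for densities on a cube. We give a short
derivation that treats faces, edges, and corners together and evaluates no
integral over a spherical cap. It proves their expansion for general
functionals, under a growth condition that ensures the bias exists. Their
refined expansion turns out to be false at high orders, where a logarithm
appears. The same derivation proves a corrected form, and proves the original
form at low orders and, for Kullback--Leibler divergence and entropies, at all
orders. With a short variance bound, this yields an ensemble with parametric
mean squared error whenever the smoothness of the densities exceeds half the
dimension.
\end{abstract}

\section{Introduction}

Entropies and divergences are integrals of nonlinear functions of probability
densities, and in statistics and machine learning they usually have to be
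estimated from samples. A natural method is to substitute $k$-nn density
estimates into the integral. With $N$ samples in dimension $d$, the resulting
bias is of order $h=(k/N)^{1/d}$ when the densities jump at the edge of their
support. A weighted sum over several values of $k$ can cancel this bias, provided
that its expansion in $h$ and $1/k$ is known.

Moon, Sricharan, and Hero \cite[Theorem 2]{msh} state two such expansions for
densities on the unit cube: one for general functionals \cite[(2)]{msh}, and a
refinement of arbitrary order $\nu$ for functionals of power type
\cite[(3)]{msh}. Their argument expands the functional in an infinite Taylor
series and estimates every power of the conditional bias and of the fluctuation
of the density estimates. Near the boundary it integrates polynomials over
spherical caps, with cases for the parity of $d$ and the number of walls met.

We replace this by one deterministic statement: an integral over the cube is a
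smooth enough function of $h$ and of the probability masses of the two $k$-nn
balls. The bias expansion is then Taylor's formula. This proves \cite[(2)]{msh}
in full. The refinement \cite[(3)]{msh} cannot be proved as stated, because it
fails for uniform densities on the square. We prove it for every smooth
functional when $\nu\le d-2$, and for all $\nu$ when the functional is additive.
In all cases we obtain its remainder term if the coefficients of the powers of
$h$ are allowed to be general functions of $k$. This suffices for the
conclusion of \cite{msh} that smoothness above $d/2$ permits the parametric
rate. We do not treat the central limit theorem of \cite{msh}.

The ensemble method comes from Sricharan et al \cite{swh}, and Moon et al
\cite{msgh} applied it to kernel estimators without boundary correction. There
the bandwidth is prescribed, whereas a $k$-nn radius depends implicitly on the
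density and on the walls. Berrett et al \cite{bsy} and Berrett and Samworth
\cite{bs} obtained efficient weighted $k$-nn estimators. Their expansions have
only even powers of $h$, and the region near a discontinuity goes into the
remainder. Zhao and Lai \cite{zl} and Viel et al \cite{vty} bound the boundary
bias of related estimators but do not expand it. We know of no other derivation
of the expansions in \cite{msh}.

Several of our ingredients are borrowed. The beta law of the mass of a $k$-nn
ball is classical \cite{mr} and is used in \cite{msh,bsy,bs}. Its comparison with
the gamma law is in the manner of Diaconis and Freedman \cite{df}. The
intersection of a ball with a box has long been studied through sums of squares;
see \cite{forrester}. Measuring the distance to a wall in units of the radius is
an idea of \cite{msh}, and our Lemma~\ref{lem:double} extends it from one radius
to two. The use of the Efron--Stein inequality also follows \cite{msh}.
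Extrapolation in the sample size is the generalized jackknife \cite{sgo}, which
was applied to nearest neighbor regression in \cite{demirkaya}.

Section~\ref{sec:plug} states the results for the plug-in estimator and
Section~\ref{sec:ens} those for ensembles. The appendices contain the proofs.
Random quantities are set in bold, and $\bias$ and $\var$ stand for bias and
variance. We write $B(x,r)$ for a Euclidean ball and $c_d$ for the volume of
$B(0,1)$. The positive constants $c,C$ may change from line to line. Neither they
nor the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on $k$ or $N$.

\section{The Divergence Functional Plug-in Estimator}\label{sec:plug}

Let $P_1,P_2$ be distributions with densities $f_1,f_2$. The quantity to be
estimated is
\[
G=\int g\bigl(f_1(x),f_2(x)\bigr)f_2(x)\,dx .
\]
We call $g$ \emph{additive} if $g(t_1,t_2)=g_1(t_1)+g_2(t_2)$. This covers the
Kullback--Leibler divergence and all functionals of a single density.

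\subsection{The $k$-nn Plug-in Estimator}

Let $\mathbf Y_1,\dots,\mathbf Y_N\sim P_1$ and $\bX_1,\dots,\bX_N\sim P_2$ be
independent. Let $\bR_1(j)$ and $\bR_2(j)$ be the distances from $\bX_j$ to its
$k$th nearest neighbor among the $\mathbf Y$'s and among the other $\bX$'s. With
$M_1=N$ and $M_2=N-1$, put
\[
\fh_i(\bX_j)=\frac{k}{M_ic_d\bR_i(j)^d},\qquad
\gk=\frac1N\sum_{j=1}^N g\bigl(\fh_1(\bX_j),\fh_2(\bX_j)\bigr).
\]
As in \cite[Theorem 2]{msh}, the two samples share $N$ and $k$. The proportional
case is covered at the end of Appendix~\ref{app:bias}.

\subsection{Convergence Rates}

We use the following assumptions.
\begin{itemize}
\item (A.1) The densities have support $\cS=[0,1]^d$, and
$0<\epsilon_0\le f_i\le\epsilon_\infty$ there.
\item (A.2) For some $s>0$, the derivatives of $f_i$ of order at most
$\lfloor s\rfloor$ exist in the interior of $\cS$ and satisfy
$|D^\alpha f_i(x)-D^\alpha f_i(y)|\le C|x-y|^{s-\lfloor s\rfloor}$.
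\item (A.3) $g$ is infinitely differentiable on $(0,\infty)^2$.
\item (A.4) $|g(t_1,t_2)|\le C(t_1+t_2+1/t_1+1/t_2)^p$ for some $p$.
\end{itemize}
The first three are the assumptions of \cite{msh}, without the restriction
$s\ge2$. A condition like (A.4) has to be added to them: for $g=e^{t_1}$ the
estimator has infinite mean for all $k$ and $N$, since $\fh_1$ has a polynomial
tail. Condition (A.4) holds for powers, for logarithms, and for the Lipschitz
functions to which the variance bound of \cite{msh} applies. Throughout,
\[
h=(k/N)^{1/d},\qquad \sigma=\min(s,d),\qquad k_0\le k\le\kappa N,
\]
where the constant $k_0$ is large enough and the constant $\kappa>0$ is small
enough.

\begin{thm}\label{thm:bias}
Under (A.1)--(A.4) there are bounded functions $C_j(k)$, independent of $N$,
such that
\begin{equation}\label{eq:bias}
\bias[\gk]=\sum_{0\le j<\sigma}C_j(k)\,h^j+O\bigl(h^\sigma+e^{-ck}\bigr).
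\end{equation}
There are also constants $c_{j,i}$, with $c_{0,0}=0$, such that
\begin{equation}\label{eq:coef}
C_j(k)=\sum_{0\le i<n}c_{j,i}\,k^{-i}+O(k^{-n})
\end{equation}
for $n=(d-j)/2$. If $j=0$ or $g$ is additive, then \eqref{eq:coef} holds for
every $n>0$.
\end{thm}

We have $h^jk^{-(d-j)/2}\le h^d+k^{-d/2}$, and only $j=0$ occurs when $d=1$.
Substituting \eqref{eq:coef} into \eqref{eq:bias} therefore gives the following.

\begin{cor}\label{cor:bias}
If $0<n\le\max(1,d/2)$, or if $g$ is additive and $n>0$, the bias has the form
\[
\bias[\gk]=\sum_{0\le j<\sigma}\ \sum_{0\le i<n}\frac{c_{j,i}}{k^i}
\Bigl(\frac kN\Bigr)^{j/d}
+O\Bigl(\Bigl(\frac kN\Bigr)^{\min(s,d)/d}+\frac1{k^n}\Bigr),\qquad c_{0,0}=0.
\]
\end{cor}

The case $n=1$ is \cite[(2)]{msh}, and the case $n=1+\nu/2$ is \cite[(3)]{msh}.
The odd powers of $k^{-1/2}$ allowed there are not needed. We do not claim that
the limit $d/2$ on $n$ is sharp, but some limit is necessary.

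\begin{prop}\label{prop:log}
Let $d=2$, $f_1=f_2=1$, and $g(t_1,t_2)=t_1t_2$. Then $C_1(k)$ is a polynomial
in $1/k$ plus a term $\Theta(k^{-2}\log k)$, and \cite[(3)]{msh} is false for
$\nu\ge6$.
\end{prop}

The variance bound needs no smoothness of the densities.

\begin{thm}\label{thm:var}
Assume (A.1). If $g$ is locally Lipschitz and both $g$ and $|\nabla g|$ obey the
bound in (A.4), then $\var[\gk]=O(1/N)$.
\end{thm}

\subsection{Proof Sketches of Theorems \ref{thm:bias} and \ref{thm:var}}

The masses of the two $k$-nn balls, divided by $h^d$, are independent of the
center and are nearly averages of $k$ exponential variables. Conditioning on
their values $a=(a_1,a_2)$ leaves a deterministic integral $I(h,a)$. A piecewise
affine change of variables makes the boundary layer independent of $h$. The one
remaining obstacle is that the mass of a ball cut by walls has only about $d/2$
derivatives in the radius, while we need $d-1$. However, a dilation about a
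face preserves the shape of the cut ball. We can thus differentiate $I$ at no
cost in the smoothness of one ball, and charge the derivative to the other.
Charging half of the derivatives to each ball gives the required number. See
Appendices~\ref{app:boundary} and~\ref{app:bias}.

For the variance, deleting one observation affects about $k$ summands, each by
about $1/k$. Appendix~\ref{app:var} makes this precise without examining how
neighborhoods overlap.

\section{Weighted Ensemble Estimation}\label{sec:ens}

Fix $0<\delta<1$ and a finite set $\mathcal L$ of positive numbers, and let
$k(l)=\lceil lN^\delta\rceil$. Take weights $w(l)$, bounded as $N\to\infty$, with
\begin{equation}\label{eq:w}
\sum_{l\in\mathcal L}w(l)=1,\qquad \sum_{l\in\mathcal L}w(l)\,k(l)^{j/d-i}=0
\end{equation}
for all integers $0\le j<\sigma$ and $0\le i<1/(2\delta)$ other than $i=j=0$.
The exponents $j/d-i$ are distinct and nonzero, and $k(l)/N^\delta\to l$.
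Generalized Vandermonde matrices have full rank, so such weights exist for large
$N$ once $|\mathcal L|$ is at least the number of equations. The ensemble
estimator is $\hat{\mathbf G}_w=\sum_lw(l)\hat{\mathbf G}_{k(l)}$.

We also use a second ensemble. For $t=1,\dots,d$, let $\hat{\mathbf G}_w^{(t)}$
be computed with the same $w(l)$ and $k(l)$ from the first $t\lfloor N/d\rfloor$
points of each sample. Let $w'$ solve the Vandermonde system $\sum_tw'(t)=1$,
$\sum_tw'(t)t^{-j/d}=0$ for $1\le j<d$. Put
$\tilde{\mathbf G}_w=\sum_tw'(t)\hat{\mathbf G}_w^{(t)}$.

\begin{thm}\label{thm:mse}
Under the assumptions of Theorems~\ref{thm:bias} and~\ref{thm:var}, the mean
squared error of $\tilde{\mathbf G}_w$ is
\[
O\bigl(N^{-1}+N^{-2(1-\delta)\sigma/d}\bigr).
\]
The same holds for $\hat{\mathbf G}_w$ if $\delta\ge1/(d+1)$ or $g$ is additive.
\end{thm}

The choice $\delta=1/2$ gives the rate of the ODin1 estimator of \cite{msh},
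which is parametric for $s\ge d$. Smaller values of $\delta$ correspond to their
ODin2 estimator. With $\delta=1/(d+1)$, the estimator $\hat{\mathbf G}_w$ has the
parametric rate for $s\ge(d+1)/2$. For any $s>d/2$, the choice
$\delta=1-d/(2\sigma)$ gives that rate to $\tilde{\mathbf G}_w$, and also to
$\hat{\mathbf G}_w$ when $g$ is additive. For nonadditive $g$ and
$\delta<1/(d+1)$, the rate asserted for ODin2 in \cite{msh} is derived from
\cite[(3)]{msh}. In that range we prove it only for $\tilde{\mathbf G}_w$.

\section{Conclusion}

The bias expansion of the $k$-nn plug-in estimator on a cube reduces to the
smoothness of a single integral. That smoothness follows by sharing derivatives
between the two $k$-nn balls. The interaction of the balls at the boundary
limits the expansion in $1/k$, but it does not prevent estimation at the
parametric rate for $s>d/2$.

\appendices

\section{The Boundary Expansion}\label{app:boundary}

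Let $W^n$ denote the functions on a box whose weak derivatives of order at most
$n$ are bounded. For $n\ge1$ these are the $C^{n-1}$ functions with Lipschitz
derivatives of order $n-1$, so Taylor's formula holds with a remainder of order
$n$. A bound in $W^n$ passes to uniform limits and to averages over a parameter.

Let $\cK=[1/2,2]^2$ and $0<h\le h_0$, with $h_0$ a small constant. For $a\in\cK$
and $x\in\cS$, define $r_i(x)$ by $P_i\bigl(B(x,hr_i(x))\bigr)=a_ih^d$, and set
\[
\gamma(r_1,r_2)=g\Bigl(\frac1{c_dr_1^d},\frac1{c_dr_2^d}\Bigr),\qquad
I(h,a)=\int_\cS\gamma\bigl(r_1(x),r_2(x)\bigr)f_2(x)\,dx .
\]

\begin{prop}\label{prop:I}
Under (A.1)--(A.3), uniformly in $a\in\cK$,
\[
I(h,a)=\sum_{0\le j<\sigma}e_j(a)h^j+O(h^\sigma),
\]
where $e_0(a)=\int g(f_1/a_1,f_2/a_2)f_2$ and $e_j\in W^{d-j}$. If $j=0$ or $g$
is additive, then $e_j$ is smooth.
\end{prop}

\subsection{Fixing the Boundary Layer}

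By (A.2), the derivatives of $f_i$ of order less than $s$ extend continuously to
$\cS$. The Taylor polynomial $p_{i,y}$ of degree $\lceil s\rceil-1$ at $y\in\cS$
has bounded coefficients, and $f_i(y+u)=p_{i,y}(u)+O(|u|^s)$ for $y+u\in\cS$.

Fix $b>2$ with $2\epsilon_\infty c_db^{-d}<1/2$ and
$(\epsilon_0/2)c_d(b/4)^d>2$. Cut each coordinate at $2bh$ and $1-2bh$. This
divides $\cS$ into $3^d$ boxes. Up to a symmetry of the cube, each has the form
$[0,2bh]^q\times[2bh,1-2bh]^{d-q}$. Parametrize it by
$y\in\{0\}^q\times[0,1]^{d-q}$ and $z\in\Omega=[0,2b]^q$ through
\[
x=y+hv,\qquad v=\bigl(z_1,\dots,z_q,\,2b(1-2y_{q+1}),\dots,2b(1-2y_d)\bigr).
\]
Then $dx=h^q(1-4bh)^{d-q}\,dy\,dz$. For $|u|\le b$, the point $x+hu$ lies in
$\cS$ exactly when $u$ lies in
\[
Q_z=\{u\in\mathbb R^d:\ u_j\ge-z_j\text{ for }j\le q\},
\]
a set that does not depend on $h$. Write $\theta=(h,a)\in[0,h_0]\times\cK$ and
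define
\[
F_i(z,r,\theta)=\int_{Q_z\cap B(0,r)}p_{i,y}\bigl(h(v+u)\bigr)\,du-a_i,
\qquad 0<r\le b.
\]
If the integrand were $f_i(y+h(v+u))$, the zero of $F_i$ in $r$ would be
$r_i(x)$. The two integrands differ by $O(h^s)$ and lie in
$[\epsilon_0/2,2\epsilon_\infty]$, and $Q_z$ contains an orthant. Hence $F_i$
increases in $r$ at a rate at least $c$ on $[1/(2b),b]$. Its zero
$\rho_i(z,\theta)$ and $r_i(x)$ both lie in $(1/b,b/2)$, and they differ by
$O(h^s)$. The box therefore contributes
\begin{equation}\label{eq:box}
h^q(1-4bh)^{d-q}\int J_y(\theta)\,dy+O(h^s),\qquad
J_y(\theta)=\int_\Omega\gamma(\rho_1,\rho_2)\,p_{2,y}(hv)\,dz,
\end{equation}
to $I(h,a)$. An integral over zero coordinates means evaluation.

\subsection{Smoothness for One Ball}

Put $m=\lceil d/2\rceil$.

\begin{lem}\label{lem:ball}
For each multi-index $\alpha$, the function $V(r)=\int_{Q\cap B(0,r)}u^\alpha du$
is bounded in $W^m$ on $[1/(2b),b]$, uniformly over axis-parallel boxes
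$Q\subset[-b,b]^d$.
\end{lem}

\begin{IEEEproof}
Let $\tau=1/(2b\sqrt d)$ and cut $Q$ along the hyperplanes $u_j=0,\pm\tau$.
Pieces inside $[-\tau,\tau]^d$ contribute constants. By symmetry we may thus
assume that $Q\subset[\tau,b]\times[0,b]^{d-1}$. Now $t\mapsto V(\sqrt t)$ is the
distribution function of $\lambda_1*\dots*\lambda_d$, where $\lambda_j$ is the
image under squaring of the measure $u_j^{\alpha_j}du_j$ on the $j$th side of
$Q$.

The density of $\lambda_1$ is $t^{(\alpha_1-1)/2}/2$ on a subinterval of
$[\tau^2,b^2]$, so its total variation is uniformly bounded. The same is true of
the density of each $\lambda_i*\lambda_j$. Indeed, in polar coordinates that
density is
\[
\frac12\int_0^{\pi/2}\cos^{\alpha_i}\!\varphi\,\sin^{\alpha_j}\!\varphi\;
t^{(\alpha_i+\alpha_j)/2}\,1_{\{t\in E_\varphi\}}\,d\varphi ,
\]
where $E_\varphi\subset[0,2b^2]$ is an interval because a ray meets a rectangle
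in an interval. Pairing up $\lambda_2,\dots,\lambda_d$, we see that
$\frac d{dt}V(\sqrt t)$ is a convolution of $1+\lfloor(d-1)/2\rfloor=m$ compactly
supported functions of bounded variation and at most one finite measure. Place
up to $m-1$ further derivatives on distinct functions among these. The result is
a convolution of finite measures with a bounded function, and so is bounded.
\end{IEEEproof}

\subsection{Smoothness for Two Balls}

\begin{lem}\label{lem:double}
$J_y$ is bounded in $W^{2m-1}$, uniformly in $y$. If $q=0$ or $g$ is additive,
the same holds in every $W^n$.
\end{lem}

\begin{IEEEproof}
If $q=0$, then $F_i$ is a polynomial in $(r,\theta)$ with bounded coefficients
and $\partial_rF_i\ge c$, so the implicit function theorem applies. Let $q\ge1$.

\emph{Smoothing.} Let $\chi$ be a smooth probability density supported in
$[1-\varepsilon,1]$, with $\varepsilon<1/2$. Replace $F_i(z,r,\theta)$ by
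$\int F_i(z,tr,\theta)\chi(t)\,dt$. This multiplies $\rho_i$ by a factor between
$1$ and $1/(1-\varepsilon)$, and so changes $J_y$ by $O(\varepsilon)$. It
suffices to bound the derivatives of the new $J_y$ uniformly in $\varepsilon$.
From now on $r\in[1/b,b]$, where we still have $\partial_rF_i\ge c$.

The new $F_i+a_i$ is a linear combination, with coefficients polynomial in
$(z,r,h)$, of the smooth functions
\[
\mu_\alpha(z,r)=r^{-d-|\alpha|}\int\chi(t)\int_{Q_z\cap B(0,tr)}u^\alpha\,du\,dt
=\int_{Q_{z/r}}u^\alpha\Bigl(\int_{|u|}^\infty\chi\Bigr)du,\qquad|\alpha|<s.
\]
Put $\mu_{\alpha,j}=(r\partial_r)^j\mu_\alpha$. By Lemma~\ref{lem:ball}, these
functions are uniformly bounded for $j\le m$.

\emph{Dilation.} Choose a smooth function $\eta$ with $\eta(t)=t$ on $[0,b]$ and
$\eta(2b)=0$. The field $\zeta=(\eta(z_1),\dots,\eta(z_q))$ is tangent to the
faces of $\Omega$. Let
\[
Z=\zeta\cdot\nabla_z,\qquad L=Z+r\partial_r .
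\]
The function $\mu_\alpha$ depends only on $z/r$, and it is constant in $z_j$ for
$z_j\ge r$. Thus $L\mu_\alpha=0$. Since $L$ commutes with $r\partial_r$, this
gives
\begin{equation}\label{eq:Z}
Z\mu_{\alpha,j}=-\mu_{\alpha,j+1}.
\end{equation}
It also shows that $L$ acts only on the polynomial coefficients of $F_i$. At
$h=0$ we have $F_i+a_i=f_i(y)r^d\mu_0$, with $\mu_0\ge4^{-d}c_d$. Hence
$LF_i=d\,f_i(y)r^d\mu_0+O(h)\ge c$.

\emph{Counting derivatives.} For $n_1,n_2\ge1$, say that a function of
$(z,\theta)$ has \emph{type} $(n_1,n_2)$ if it is a polynomial in
\[
\mu_{\alpha,j}\ \ (j\le n_i),\qquad 1/\partial_rF_i,\qquad 1/LF_i,
\qquad\text{evaluated at }r=\rho_i\quad(i=1,2).
\]
Its coefficients may be any smooth functions, independent of $\varepsilon$, of
$z,\theta,\rho_1,\rho_2,y$ and the coefficients of $p_{1,y},p_{2,y}$. A function
of type $(m,m)$ is bounded uniformly in $\varepsilon$ and $y$.

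Let $\partial$ be the derivative in one coordinate of $\theta$. Implicit
differentiation gives
\begin{equation}\label{eq:implicit}
\partial\rho_i=-\frac{\partial F_i}{\partial_rF_i},\qquad
Z\rho_i=\rho_i-\frac{LF_i}{\partial_rF_i}.
\end{equation}
Both have type $(1,1)$. Hence $\partial J_y$ is the integral of a function of
type $(1,1)$.

Now let $U$ have type $(n_1,n_2)$. Put $\beta=-\partial F_1/LF_1$, evaluated at
$r=\rho_1$, and $D=\partial+\beta Z$. The divergence of $\beta U\zeta$ integrates
to zero over $\Omega$, so
\begin{equation}\label{eq:parts}
\partial\int_\Omega U\,dz
=\int_\Omega\bigl(DU+(Z\beta+\beta\operatorname{div}\zeta)\,U\bigr)\,dz .
\end{equation}
The function $\beta$ involves only undifferentiated $\mu_\alpha$, so $Z\beta$ has
type $(1,1)$ by \eqref{eq:Z} and \eqref{eq:implicit}. The same two identities
show that each $D\rho_i$ has type $(1,1)$ and that
\[
D\rho_1=\beta\rho_1,\qquad
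D\bigl[\mu_{\alpha,j}(z,\rho_i)\bigr]
=\Bigl(\frac{D\rho_i}{\rho_i}-\beta\Bigr)\mu_{\alpha,j+1}(z,\rho_i).
\]
The last expression vanishes for $i=1$. The integrand on the right of
\eqref{eq:parts} therefore has type $(n_1,n_2+1)$. If $\beta$ is built from $F_2$
instead, it has type $(n_1+1,n_2)$. Starting from $\partial J_y$, use each choice
at most $m-1$ times. Every derivative of $J_y$ of order at most $2m-1$ is then
the integral of a function of type $(m,m)$, and so is bounded.

If $g$ is additive, $J_y$ is a sum of two integrals, each involving a single
$\rho_i$. For each of them, always build $\beta$ from the corresponding $F_i$.
The other radius never appears, and the type remains $(1,1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:I}]
Summing \eqref{eq:box} over the boxes gives $I=I_0+hI_1+O(h^s)$. Here $I_0$ comes
from the box with $q=0$ and is smooth. The function $I_1$ lies in
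$W^{2m-1}\subset W^{d-1}$, and it is smooth if $g$ is additive. Apply Taylor's
formula in $h$. For $1\le j<d$, the coefficient of $h^{j-1}$ in $I_1$ lies in
$W^{d-j}$. Finally, for $q=0$ and $h=0$ we have $f_i(y)c_d\rho_i^d=a_i$, which
identifies $e_0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:bias} (Bias)}\label{app:bias}

Let $\bG=(\bG_1,\bG_2)$ consist of two independent averages of $k$ independent
standard exponential variables. We use the following standard facts. Each fixed
positive or negative moment of $\bG_i$ is bounded for large $k$. For integers
$j\ge1$, the moment $\bE(\bG_i-1)^j$ is a polynomial in $1/k$ with no constant
term, and $\bE|\bG_i-1|^j=O(k^{-j/2})$. Finally, $\Pr(\bG\notin\cK)=O(e^{-ck})$.

\begin{lem}\label{lem:beta}
Let $N-2\le M\le N$ and $\bT\sim\mathrm{Beta}(k,M-k+1)$. The density of $\bT/h^d$
is at most $1+O(h^d)$ times that of $\bG_1$. In particular, the two laws are
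within $O(h^d)$ in total variation.
\end{lem}

\begin{IEEEproof}
The ratio of the densities of $N\bT$ and $k\bG_1$ at $0<t<N$ is
$\frac{M!}{(M-k)!\,N^k}(1-t/N)^{M-k}e^t$. It is largest at $t=k+N-M$. By
Stirling's formula, its value there is $(1-k/M)^{-1/2}(1+O(1/N))$.
\end{IEEEproof}

Let $\bA_i=h^{-d}P_i\bigl(B(\bX_1,\bR_i(1))\bigr)$. Given $\bX_1$, the variables
$h^d\bA_i$ are the $k$th order statistics of two independent uniform samples of
sizes $M_i$. So $\bA_1,\bA_2,\bX_1$ are independent, and Lemma~\ref{lem:beta}
applies to each $\bA_i$.

By (A.1), $P_i(B(x,r))=\Theta(r^d)$ for $x\in\cS$ and $r\le\sqrt d$. Hence
$\fh_i(\bX_1)=\Theta(1/\bA_i)$. By (A.4) and Lemma~\ref{lem:beta}, the summand
$g(\fh_1(\bX_1),\fh_2(\bX_1))$ has bounded second moment. By Cauchy--Schwarz, the
event $\bA\notin\cK$ contributes $O(e^{-ck})$ to its mean. When $\bA=a\in\cK$,
the summand is $\gamma(r_1(\bX_1),r_2(\bX_1))+O(1/N)$, where the error comes from
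$M_2=N-1$. Proposition~\ref{prop:I} and Lemma~\ref{lem:beta} now give
\begin{align*}
\bE\gk&=\bE\bigl[I(h,\bA)1_{\{\bA\in\cK\}}\bigr]+O(N^{-1}+e^{-ck})\\
&=\sum_{0\le j<\sigma}\bE\bigl[e_j(\bG)1_{\{\bG\in\cK\}}\bigr]h^j
+O(h^\sigma+e^{-ck}).
\end{align*}
This is \eqref{eq:bias}, with
$C_j(k)=\bE[e_j(\bG)1_{\{\bG\in\cK\}}]-G\,1_{\{j=0\}}$.

Suppose that $2n$ is a positive integer and $e_j\in W^{2n}$. Replace $e_j$ by its
Taylor polynomial of degree $2n-1$ at $(1,1)$, and then drop the indicator. This
changes $C_j(k)$ by $O(k^{-n})$ and leaves a polynomial in $1/k$, which proves
\eqref{eq:coef}. For $j=0$ the constant term is $e_0(1,1)-G=0$. \hfill\IEEEQED

\emph{Proportional parameters.} Suppose that sample $i$ uses $k_i$ and $N_i$,
with $k_2/N_2=h^d$ and $k_1/N_1=\lambda h^d$ for a fixed $\lambda>0$. Replace
$h^d$ by $\lambda h^d$ in the definitions of $r_1$ and $\bA_1$, multiply the
first argument of $g$ in $\gamma$ by $\lambda$, and enlarge $b$. The proof is
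otherwise unchanged. It gives polynomials in $1/k_1$ and $1/k_2$ whose
coefficients depend on $\lambda$, with $k=\min(k_1,k_2)$ in the remainders.

\section{Proof of Theorem~\ref{thm:var} (Variance)}\label{app:var}

Let $\mathbf F=N\gk$. For each of the $2N$ observations $\bW$, let
$\mathbf F_\bW$ be the same sum computed without $\bW$, with $k,M_1,M_2$
unchanged. Since $\mathbf F_\bW$ does not depend on $\bW$, the Efron--Stein
inequality \cite[Theorem 3.1]{blm} gives
\[
\var[\mathbf F]\le\sum_\bW\bE(\mathbf F-\mathbf F_\bW)^2 .
\]
We show that each term is $O(1)$. If $\bW$ is one of the $\bX$'s, its own summand
has bounded second moment, as in Appendix~\ref{app:bias}. Below, $i$ and $j$
index the other summands.

Consider the sample from which $\bW$ was deleted. Let $\bR_j^-\le\bR_j^+$ be the
distances from $\bX_j$ to its $(k-1)$th and $k$th neighbors in that sample, and
let $\bT_j^\pm$ be the masses of the corresponding balls. Restoring $\bW$ affects
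summand $j$ only if $|\bW-\bX_j|<\bR_j^+$, and the new radius lies in
$[\bR_j^-,\bR_j^+]$. Let $\mathbf\Delta_j$ be the oscillation of the summand over
this interval. It does not depend on $\bW$.

The uniform spacing $\bT_j^+-\bT_j^-$ is $O(1/N)$ in every $L^n$, $n<\infty$. If
$\bR_j^+\le1/2$, an orthant of the ball lies in $\cS$, and so
$(\bR_j^+)^d-(\bR_j^-)^d\le C(\bT_j^+-\bT_j^-)$. By Lemma~\ref{lem:beta}, the
opposite event has probability at most $C\Pr(k\bG_1>cN)\le C2^ke^{-cN/2}$, which
is exponentially small in $N$. Thus the reciprocal of the density estimate varies
over the interval by $O(1/k)$ in every $L^n$. The derivative of the summand with
respect to this reciprocal is bounded by a fixed polynomial in the normalized
ball masses and their reciprocals. By Lemma~\ref{lem:beta} and H\"older's
inequality,
\[
\mathbf D_j=\mathbf\Delta_j\,(1+\bR_j^+/h)^{d+1}
\quad\text{satisfies}\quad\|\mathbf D_j\|_4=O(1/k).
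\]

Put $\omega(u)=(1+|u|/h)^{-d-1}$. Summand $j$ changes by at most
$\mathbf D_j\,\omega(\bW-\bX_j)$. Integrating over $\bW$ and using
$2\mathbf D_i\mathbf D_j\le\mathbf D_i^2+\mathbf D_j^2$, we obtain
\[
\bE\Bigl(\sum_j\mathbf D_j\,\omega(\bW-\bX_j)\Bigr)^2
\le\epsilon_\infty\sum_j\bE\bigl[\mathbf D_j^2\,\mathbf S_j\bigr],\qquad
\mathbf S_j=\sum_i(\omega*\omega)(\bX_i-\bX_j).
\]
We have $\omega*\omega\le Ch^d$ and $\int\omega*\omega\le Ch^{2d}$. Given
$\bX_j$, the terms of $\mathbf S_j$ are therefore independent and at most $Ch^d$,
with total mean $O(h^d+Nh^{2d})=O(kh^d)$. Hence $\|\mathbf S_j\|_2=O(kh^d)$. By
Cauchy--Schwarz, the right side is $O(N\cdot k^{-2}\cdot kh^d)=O(1)$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:mse} (Ensembles)}

Both estimators are combinations of a fixed number of plug-in estimators with
bounded weights. By Theorem~\ref{thm:var}, their variances are $O(1/N)$. In
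\eqref{eq:bias}, the remainder is $O(N^{-(1-\delta)\sigma/d})$. By
\eqref{eq:w}, each monomial $h^jk^{-i}$ arising from \eqref{eq:coef} is either
canceled by $w$ or is $O(N^{-1/2})$. Taking $n\ge1/(2\delta)$ in \eqref{eq:coef}
thus disposes of the term $j=0$, and of all terms when $g$ is additive.

For $\tilde{\mathbf G}_w$, the weights $w'$ cancel the terms with $j\ge1$
exactly, because $C_j(k)$ does not depend on the sample size. For
$\hat{\mathbf G}_w$, these terms occur only if $d\ge2$, and they leave the errors
$h^jk^{-(d-j)/2}\le h^d+hk^{-(d-1)/2}$. The last term is of order
\[
N^{-\frac12-\frac{(d-2)((d+1)\delta-1)}{2d}},
\]
which is at most $N^{-1/2}$ when $\delta\ge1/(d+1)$. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:log} (Counterexample)}

Nothing above depends on this appendix. For $w\ge0$, let $H(w)$ be the fraction
of the unit disc lying in $\{u_1\ge-w\}$. Then $H(0)=1/2$,
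$H'(w)=\frac2\pi\sqrt{1-w^2}$ on $[0,1]$, and $H=1$ beyond. The map
$\tau=w/\sqrt{H(w)}$ has positive derivative, because $wH'\le1/\pi<2H$. Define
$\phi(\tau)=1-H(w)$. This function is $C^1$, is smooth on $[0,1)$, and vanishes
for $\tau\ge1$. The chain rule gives $\phi''(\tau)\sim c(1-\tau)^{-1/2}$ as
$\tau\uparrow1$.

Take a point at distance $ht$ from a side of the square and away from the
corners. Its radii satisfy $\pi r_i^2H(t/r_i)=a_i$, so that
$1/(\pi r_i^2)=(1-\phi(t\sqrt{\pi/a_i}))/a_i$. The corner boxes have area
$O(h^2)$. Therefore
\begin{align}
e_1(a)&=\frac4{a_1a_2}\int_0^\infty
\Bigl[\prod_{i=1}^2\bigl(1-\phi(t\sqrt{\pi/a_i})\bigr)-1\Bigr]dt\nonumber\\
&=-c\,\frac{\sqrt{a_1}+\sqrt{a_2}}{a_1a_2}
+\frac{4}{\sqrt\pi\,(a_1a_2)^{3/4}}\,
\Lambda\Bigl(\frac12\log\frac{a_1}{a_2}\Bigr),\label{eq:e1}
\end{align}
where $\Lambda(u)=\int\psi(x)\psi(x+u)\,dx$ and $\psi(x)=e^{x/2}\phi(e^x)$.

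The function $\psi$ is $C^1$ and vanishes for $x\ge0$. It decays exponentially at
$-\infty$ together with its first two derivatives, and
$\psi''(x)\sim c|x|^{-1/2}$ as $x\uparrow0$. So $\Lambda$ is even and $C^2$, and
\[
\Lambda''(u)-\Lambda''(0)=\frac12\int\bigl(\psi'(x+u)-\psi'(x)\bigr)^2dx
=\Theta\bigl(u^2\log(1/|u|)\bigr),\qquad 0<|u|\le\log2 .
\]
Indeed, for small $u>0$ the integrand is $\Theta(u^2/|x|)$ on $[-c,-2u]$, and the
rest of the line contributes $O(u^2)$. Away from $u=0$ the integral is positive
and continuous. Integrating twice gives
\[
\Lambda(u)=\Lambda(0)+\tfrac12\Lambda''(0)u^2+\Theta\bigl(u^4\log(1/|u|)\bigr).
\]

By \eqref{eq:e1}, $e_1$ is thus a smooth function on $\cK$ plus a nonnegative term
$\Theta(u^4\log(1/|u|))$, where $u=\frac12\log(a_1/a_2)$. As in
Appendix~\ref{app:bias}, the smooth part contributes to $C_1(k)$ a polynomial in
$1/k$ plus $O(k^{-2})$. The variable
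$\boldsymbol\xi=\frac12\sqrt k\log(\bG_1/\bG_2)1_{\{\bG\in\cK\}}$ has bounded
moments of all orders and a nondegenerate normal limit. The other part therefore
contributes a quantity of exact order
\[
k^{-2}\,\bE\bigl[\boldsymbol\xi^4\bigl(\tfrac12\log k-\log|\boldsymbol\xi|\bigr)\bigr]
=\Theta(k^{-2}\log k).
\]

Now take $N=k^5$, so that $h=k^{-2}$. By Theorem~\ref{thm:bias}, the bias is a
polynomial in $1/k$ plus $\Theta(k^{-4}\log k)$. All derivatives of $g$ are
monomials, so \cite[(3)]{msh} with $\nu\ge6$ would make the bias a polynomial in
$k^{-1/2}$ plus $O(k^{-4})$. The difference of the two polynomials would then be
$\Theta(k^{-4}\log k)$, which is impossible. \hfill\IEEEQED

\end{document}
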